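# Graded Publicly-Detectable Watermarking for Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly publicly verifiable evidence of a watermark can grow with the length of a text. A *graded* detector outputs a score $s$, with the promise that forging this score takes $2^s$ work. Consider an $n$-token response from a model with $\alpha$ bits of min-entropy per token, and all lengths $k$ between $\lambda$ and $n$. The best score that can be guaranteed to every $k$-token prefix is $\alpha k/4$. The best score that can be guaranteed to every $k$-token excerpt is $\alpha k/\log_2(n/\lambda)$. Both constants are asymptotically exact, whereas a secret detector achieves $\alpha k$. The impossibility results are unconditional and cover every scheme. The matching protocols use signatures whose security equals their length, which follow from obfuscation and optimally hard one-way functions. Longer signatures lose a proportional factor.

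## 1 Introduction

A watermark lets a language model (LM) provider mark its output so that the output can be recognized later. In secret-key schemes (Aaronson, 2023; Kirchenbauer et al., 2023; Christ et al., 2024; Kuditipudi et al., 2024), evidence accumulates. A sentence gives a little, a paragraph gives more, and the provider need not know in advance how much will be quoted.

Fairoze et al. (2023) made detection public by planting a digital signature in the text. They observed that their scheme has a sharp threshold in place of accumulating evidence. The provider must therefore choose one signature length, and faces two problems:

1. **Short excerpts:** A passage that does not contain a whole signature carries no guarantee.
2. **Long excerpts:** A passage with a hundred short signatures is at most about a hundred times harder to forge than a passage with one.

One could try to let the detector check any part of a long signature. A forger would then recover the signature one bit at a time, asking the detector after each guess. Whatever a public detector says about short texts can be used to forge long ones. We ask:

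> Can a public watermark make every excerpt unforgeable in proportion to its length, and at what rate?

We let the detector output a score $s$ and require that forging the score take $2^s$ work. The table shows the best score that can be guaranteed simultaneously for all lengths $\lambda\le k\le n$, up to a factor arbitrarily close to one.

| Detector | Passages covered | Score for $k$ tokens |
|---|---|---|
| Secret (standard, see Appendix B) | all excerpts | $\alpha k$ |
| Public (this work) | all prefixes | $\alpha k/4$ |
| Public (this work) | all excerpts | $\alpha k/\log_2(n/\lambda)$ |

So the threshold can be removed, but no constant rate is possible for arbitrary excerpts. We prove three results.

1. **Protocols (Theorem 3.1):** Distortion-free, model-agnostic schemes attain both public rates, given signatures of optimal length.
2. **A structure theorem (Theorem 4.1):** Take any sound public detector and any text. One can place weights on the positions of the text so that each excerpt contains a *single* weight nearly as large as its score, while the weights together cost no more entropy than the text has. In this sense every public watermark pays for a collection of separate signatures, however it was built.
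3. **Optimality (Theorem 4.2):** Neither rate can be improved.

The structure theorem is the main contribution. Its forger sees no watermarked text and uses the detector as a black box. It therefore also applies to a secret-key watermark behind an API that returns scores.

## 2 Security Model

We adapt the definitions of Fairoze et al. (2023) to detectors that return a score.

### 2.1 Preliminaries

Logarithms are base 2, and $\parallel$ denotes concatenation. We write $(a,b]=\{a+1,\dots,b\}$ and $[b]=(0,b]$. For an interval $I$, the *excerpt* $x_I$ is the restriction of the text $x$ to $I$.

The vocabulary $\mathcal T$ is fixed. The security parameter $\lambda$ is also the shortest length for which we promise detection. Responses have $n\le\mathsf{poly}(\lambda)$ tokens, where $n/\lambda\to\infty$. All statements are for sufficiently large $\lambda$.

A model is a polynomial-time algorithm that maps a prompt of at most $\mathsf{poly}(\lambda)$ tokens and a partial response to a distribution on $\mathcal T$. The running time of an adversary includes the length of its description.

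We use two standard facts.

**Codes** (Forney, 1966). For every $\varepsilon>0$ there is $\gamma\in(0,\varepsilon]$ with the following property. For all large $m$, some binary code maps $\lfloor(1-\varepsilon)m\rfloor$ bits to $m$ bits and corrects $\gamma m$ errors, with polynomial-time $\mathsf{Encode}$ and $\mathsf{Decode}$.

**Azuma–Hoeffding inequality.** Suppose each of $p$ events has probability at most $\gamma/2$ given the outcomes of the earlier ones. Then more than $\gamma p$ of them occur with probability at most $e^{-\gamma^2p/2}$.

### 2.2 Assumptions

**Assumption 2.1 (Entropy).** Every next-token distribution has min-entropy at least a constant $\alpha>0$.

Fairoze et al. assume this for groups of $\ell$ tokens. We regard such a group as one token.

**Assumption 2.2 (Signatures of rate $\rho$).** Let $\rho\in(0,1]$ be a constant. For every constant $C$, there are signature schemes with $L$-bit signatures for messages of at most $CL$ bits. They run in time $\mathsf{poly}(L)$, are perfectly correct, and verify deterministically. A time-$T$ chosen-message attack forges a signature on a new message with probability at most $T\cdot2^{-(\rho-o(1))L}$.

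A forger can always guess, so $\rho=1$ is the best possible. Appendix A obtains $\rho=1$ by known techniques. Our impossibility results do not use Assumption 2.2.

### 2.3 Entity Interaction

**Model provider.** The provider holds the secret key and answers prompts. It does not know which part of a response will be examined.

**User.** A user holds the public key and can score any text, without the model, the prompt, or the location of the text in its response. A forger is a user who tries to reach a high score without copying.

### 2.4 Definitions

**Definition 2.3 (Graded scheme).** A graded publicly-detectable watermarking scheme consists of three polynomial-time algorithms.

- $\mathsf{Setup}(1^\lambda)$ outputs $(\mathsf{sk},\mathsf{pk})$.
- $\mathsf{Watermark}_{\mathsf{sk}}$ maps a prompt to a response in $\mathcal T^n$.
- $\mathsf{Detect}_{\mathsf{pk}}$ deterministically maps a text of at most $n$ tokens to an integer *score* in $[0,n^2)$.

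**Definition 2.4 (Completeness).** The scheme has *prefix rate* $c$ if the following holds for every model satisfying Assumption 2.1 and every prompt. Except with negligible probability, each prefix of the response of length $k\ge\lambda$ scores at least $c\alpha k$. The scheme has *excerpt rate* $c$ if the same holds for all excerpts of length $k\geq\lambda$.

**Definition 2.5 (Soundness).** The scheme is *sound* if for every $s\ge1$ and every time-$T$ adversary $\mathcal A$, the text $t^*\leftarrow\mathcal A^{\mathsf{Watermark}_{\mathsf{sk}}}(\mathsf{pk})$ satisfies

$$\Pr\big[\mathsf{Detect}_{\mathsf{pk}}(t^*)\ge s\ \text{ and }\ t^*\text{ shares no }\lceil s/\alpha\rceil\text{-token excerpt with any response}\big]\le T\cdot2^{-s}.$$

It is *key-only sound* if this holds for adversaries that request no responses.

Our protocols are sound, and our impossibility results need only key-only soundness.

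**Definition 2.6 (Distortion-freeness).** A scheme is *distortion-free* if no polynomial-time distinguisher, given the model but neither key, can tell oracle access to $\mathsf{Watermark}_{\mathsf{sk}}$ from oracle access to plain $n$-token generation with non-negligible advantage.

## 3 Protocol

### 3.1 Technical Overview

We start from the gadget of Fairoze et al. It signs a passage, encodes the signature with an error-correcting code, and plants the codeword in the hash values of later blocks. We use gadgets of many sizes, with an independent key for each size. The score of a text is determined by its largest valid gadget. The task is to arrange the gadgets.

For prefixes, we double their sizes. The worst prefix stops just before a gadget ends, and its last complete signature then occupies a quarter of it.

For excerpts, we arrange gadgets like the marks on a ruler. Signatures that are twice as long occur half as often, so each of the roughly $\log(n/\lambda)$ sizes uses the same share of the text. A short excerpt may meet a large gadget without containing it. We therefore put a sparse sequence of smaller gadgets beside each large one.

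### 3.2 Private Generation Algorithm

**Parameters.** Fix $\varepsilon=2^{-R}$ for an integer $R\ge2$, and take $\gamma$ from Section 2.1. Choose positive integer constants $d$ and then $g$ such that

$$2^{2-d}\le\gamma/2,\qquad \beta:=\lfloor\alpha g\rfloor-2d\ge(1-\varepsilon)\alpha g.$$

A *block* consists of $g$ tokens, so a response has $n'=\lfloor n/g\rfloor$ blocks. Let $P$ be the power of two with $\lambda/(4g)<P\le\lambda/(2g)$, and let $w=\varepsilon^2P$.

The *context* of a block is the sequence of $w$ blocks before it. The *label* of a block $y$ is $H(r\parallel\text{context}\parallel y)\in\{0,1\}^\beta$. Here $H$ is a random oracle and $r$ is part of both keys.

A *gadget of size $p$* consists of an interval of $p$ block positions, called its *message*, and a set of $p$ later block positions, called its *carrier*. Its *span* is the smallest interval containing the message, the carrier, and the contexts of the carrier. Its signature length and value are

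$$L(p)=\lfloor(1-\varepsilon)\beta p\rfloor,\qquad \mathsf{val}(p)=\lfloor(1-\varepsilon)\rho L(p)\rfloor.$$

Thus

$$(1-\varepsilon)^3\rho\,\alpha gp-2\ \le\ \mathsf{val}(p)\ \le\ \alpha gp.\tag{1}$$

A *layout* is a public list of gadgets with disjoint carriers. A message may overlap other gadgets.

**Prefix layout.** For each $j\ge0$ with $2^{j+1}P\le n'$, take the message $(0,2^jP]$ and the carrier $(2^jP,2^{j+1}P]$.

**Excerpt layout.** Let $v(t)$ be the exponent of 2 in the integer $t$. Put

$$\Lambda=\lfloor\log(n'/P)\rfloor+1,\qquad\kappa=(1-\varepsilon)^2/\Lambda,\qquad p_u=\lfloor\kappa2^{u+1}P\rfloor.$$

For $u=0,\dots,\Lambda-1$ in turn, create a gadget $(t,u)$ for each positive integer $t\le n'/P$ with $v(t)-u\in\{0,R,2R,\dots\}$. Its message is $(tP-p_u,tP]$. Its carrier consists of the first $p_u$ positions after $tP$ that are not yet in a carrier. At the end, discard the gadgets that extend beyond $n'$.

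In both layouts there are at most $n$ gadgets, and each has size $\Omega(\lambda/\log n)$.

> **Algorithm 1: $\mathsf{Setup}$**
> 1. Sample $r\leftarrow\{0,1\}^\lambda$.
> 2. For each size $p$ in the layout, generate keys $(\mathsf{sk}_p,\mathsf{pk}_p)$ for $L(p)$-bit signatures.
> 3. Output $\mathsf{sk}=(r,(\mathsf{sk}_p)_p)$ and $\mathsf{pk}=(r,(\mathsf{pk}_p)_p)$.

> **Algorithm 2: $\mathsf{Watermark}$**
> 1. Generate the response from left to right. Outside the carriers, sample from the model.
> 2. On reaching the carrier of a gadget of size $p$, sign the text of its message with $\mathsf{sk}_p$. Encode the signature as $(c_1,\dots,c_p)\in(\{0,1\}^\beta)^p$.
> 3. Generate the $i$-th block of that carrier with $\mathsf{Plant}(c_i)$.

> **Algorithm 3: $\mathsf{Plant}(c)$**
> 1. Draw $N=2^{\beta+d}$ independent candidates $y_1,\dots,y_N$ for the next block from the model.
> 2. Let $Q$ be the set of indices whose candidate was drawn exactly once.
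> 3. If $1\in Q$ and some $y_i$ with $i\in Q$ has label $c$, output the first such $y_i$. Otherwise output $y_1$.

### 3.3 Public Detection Algorithm

The detector tries every location that the text could have had in a response.

> **Algorithm 4: $\mathsf{Detect}(t)$**
> 1. For each offset $o\in\{0,\dots,n-|t|\}$, place $t$ at the token positions $(o,o+|t|]$.
> 2. For each gadget whose span is covered, decode the labels of its carrier. Verify the result as a signature on its message under $\mathsf{pk}_p$, where $p$ is its size.
> 3. Output the largest $\mathsf{val}(p)$ over all successful verifications, or 0 if there are none.

### 3.4 Formal Guarantees of Our Construction

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, in the random oracle model, both layouts give sound and distortion-free schemes. The first has prefix rate $(1-O(\varepsilon))\rho/4$. The second has excerpt rate $(1-O(\varepsilon))\rho/\log(n/\lambda)$.*

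The theorem is the conjunction of the next three lemmas.

**Lemma 3.2 (Distortion-freeness).** *Both schemes are distortion-free.*

*Proof.* We first analyze one call to $\mathsf{Plant}$.

**Claim 1.** *If labels come from a fresh random function, the output of $\mathsf{Plant}(c)$ has exactly the model's distribution. Its label differs from $c$ with probability at most $\gamma/2$.*

*Proof of Claim 1.* Given the candidates, the labels indexed by $Q$ are independent and uniform. So the distribution of the selected index depends on the candidates only through $Q$. An index $i\ne1$ is selected only if $1,i\in Q$. In that case, swapping $y_1$ and $y_i$ preserves both $Q$ and the joint distribution of the candidates. Hence, given $Q$, the output is distributed as $y_1$.

Each index lies outside $Q$ with probability at most $N2^{-\alpha g}\le2^{-d}$. By Markov's inequality, $|Q|<N/2$ with probability at most $2^{1-d}$. If $|Q|\ge N/2$, no label in $Q$ equals $c$ with probability at most $\exp(-2^{d-1})\le2^{-d}$. These three failure probabilities sum to at most $2^{2-d}\le\gamma/2$. ∎

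Define the *ideal process* by giving each call to $\mathsf{Plant}$ its own fresh random function. By Claim 1, each block then has the model's distribution conditioned on the entire past.

The real and ideal processes can be coupled to agree unless two carrier blocks have the same context, or the distinguisher queries $H$ on a string starting with $r$. In the ideal process, a context repeats a given earlier one with probability at most $2^{-\alpha gw}$. This holds even if the two overlap, because each block of the later context must equal a block that is already determined. With $q$ queries, the advantage is thus at most $(qn)^22^{-\alpha gw}+q2^{-\lambda}$. This is negligible since $w=\Omega(\lambda)$. ∎

**Lemma 3.3 (Completeness).** *The schemes have the rates stated in Theorem 3.1.*

*Proof.* In the ideal process, a carrier of size $p$ has more than $\gamma p$ wrong labels with probability at most $e^{-\gamma^2p/2}$. Otherwise at most $\gamma\beta p$ bits are wrong, and decoding succeeds. By the coupling above and a union bound, all gadgets of a real response verify except with negligible probability. It remains to find a large gadget in each passage.

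*Prefixes.* A prefix of $k\ge\lambda$ tokens has $k'=\lfloor k/g\rfloor\ge2P$ blocks. Choose $j$ with $2^{j+1}P\le k'<2^{j+2}P$. The prefix covers a gadget of size $2^jP>k'/4$, and (1) gives the rate.

*Excerpts.* Put $D_u=\varepsilon^22^uP$. Since $\Lambda\to\infty$, we may assume $4\kappa\le\varepsilon^3$.

**Claim 2.** *The span of gadget $(t,u)$ lies in $(tP-D_u,tP+D_u]$.*

*Proof of Claim 2.* Both $p_u$ and $w$ are at most $D_u$. It therefore suffices to show that $J=(tP,tP+D_u]$ has $p_u$ unused positions when the gadget is created. We use induction on the order of creation, and consider the earlier gadgets $(t',u')$, all of which have $u'\le u$.

- If $t'<t$, both are multiples of $2^{u'}$. The carrier of $(t',u')$ ends by $t'P+D_{u'}<tP$, so it misses $J$.
- The gadgets with $t'=t$ have total size at most $\kappa2^{u+1}P$.
- If $t'>t$, the carrier can meet $J$ only if $t'-t<D_u/P=2^{u-2R}$. Then $v(t')=v(t'-t)$, so at most $2^{-v-1}D_u/P$ such values of $t'$ have $v(t')=v$. The gadgets at each of them have total size at most $\kappa2^{v+1}P/(1-\varepsilon)$. Summing over $v<\Lambda$ gives at most $(1-\varepsilon)D_u$ positions.

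At least $\varepsilon D_u-\kappa2^{u+1}P\ge p_u$ positions remain. ∎

An excerpt of $k\ge\lambda$ tokens contains an interval $(a,a+k']$ of $k'\ge k/g-2\ge(1+2\varepsilon)P$ whole blocks. Let $v\ge0$ be the largest integer with $(1+2\varepsilon)2^vP\le k'$. Some multiple $tP$ of $2^vP$ satisfies

$$a+\varepsilon2^vP\ \le\ tP\ \le\ a+k'-\varepsilon2^vP.$$

Choose $u\in\{v,\dots,v+R-1\}$ with $u\equiv v(t)\pmod R$. Then $u\le v(t)$, so gadget $(t,u)$ was created. Since $D_u\le\varepsilon2^vP$, its span lies inside the excerpt, and in particular it was not discarded. Its size is at least $\kappa k'/(1+2\varepsilon)-1$. Now apply (1) and $\Lambda=\log(n/\lambda)+O(1)$. ∎

**Lemma 3.4 (Soundness).** *Both schemes are sound.*

*Proof.* Suppose $\mathcal A$ wins at score $s$. The detector then extracts a valid signature under some $\mathsf{pk}_p$ with $\mathsf{val}(p)\ge s$. By (1), the message has $gp\ge\lceil s/\alpha\rceil$ tokens. It therefore occurs in no response and was never signed.

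For a fixed $p$, a signature forger can simulate the experiment in time $n^{O(1)}T$ by generating the other keys and sampling $H$ lazily. So this value of $p$ contributes probability at most

$$n^{O(1)}\,T\,2^{-(\rho-o(1))L(p)}\ \le\ T\,2^{-\mathsf{val}(p)}/n\ \le\ T\,2^{-s}/n,$$

where we used $L(p)/\log n\to\infty$. Sum over the at most $n$ sizes. ∎

## 4 Optimality

In this section the scheme is arbitrary, and the parameters of Section 3.2 play no role. Fix $\Sigma\subseteq\mathcal T$ with $|\Sigma|\ge2$ and let $\alpha=\log|\Sigma|$. If the scheme uses a random oracle, we regard the oracle as part of $\mathsf{pk}$.

**Theorem 4.1 (Structure).** *For every key-only sound scheme there is a constant $C$ such that the following holds with probability at least $1-1/n$ over $\mathsf{pk}$. For every $x\in\Sigma^n$ there are weights $\omega_1,\dots,\omega_n\ge0$ such that:*

*(a) $\omega_1+\dots+\omega_b\le\alpha b$ for every $b\in[n]$.*

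*(b) For every nonempty interval $I$, if $x_I$ has score $s$, then $\max_{i\in I}\omega_i\ge s-Cs^{2/3}\log n$.*

**Theorem 4.2 (Rates).** *A key-only sound, distortion-free scheme has prefix rate at most $1/4+o(1)$ and excerpt rate at most $(1+o(1))/\log(n/\lambda)$. This holds even if the scheme need only work for the model that outputs uniform tokens from $\Sigma$.*

### 4.1 Technical Overview

Counting high-scoring texts cannot prove these theorems. A secret-key watermark also makes such texts rare, and it uses the same entropy at every scale. The proof must exploit the forger's ability to run the detector.

The basic step is as follows. Suppose that a sampler takes time $2^t$ and that our text $x$ has score $s>t$. By soundness, a sample reaches score $s$ with probability at most about $2^{t-s}$. Resampling until it does, for up to $2^{s-t}$ attempts, therefore multiplies the probability of producing $x$ itself by about $2^{s-t}$. That probability starts at $2^{-\alpha|x|}$ and cannot exceed one. So every increase in the cost of the sampler is paid for by entropy of $x$.

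The difficulty is that excerpts overlap, and a score may depend on all of its excerpt in an arbitrary way. We keep $x$ cut into segments, each with an independent sampler. When an excerpt has a score that these samplers cannot afford, we run a backtracking search over its segments. We locate the depth at which the search does most of its work, and merge the segments up to that depth. The later segments keep their old samplers. This places the whole gain at one position of the excerpt and keeps the samplers independent.

### 4.2 Forging Algorithm

The *budget* of level $j$ is $B_j=2^{j^3}$. We define samplers $U_{k,j}$, with output in $\Sigma^k$, by induction on $j$. The sampler $U_{k,0}$ is uniform.

For $1\le j^3<n^2$, a *level-$j$ plan* consists of a number of pieces $m\in[j]$, a suffix length $a\in[n]$, and, for each $i\in[m]$:

- a length $k_i\in[n]$,
- a level $h_i\in\{0,\dots,j-1\}$,
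- a branching number $N_i\in\{1,2,4,\dots,B_j\}$.

There are at most $jn(jn^3)^j\le n^{6j}$ such plans. The *cost* of a plan is

$$W=\sum_{i=1}^mN_1\cdots N_i\,B_{h_i}.$$

A plan is *valid* if $a\le\sum_ik_i\le n$ and $W\le B_j$. To run it, call $\mathsf{Search}$ on the empty list.

> **Algorithm 5: $\mathsf{Search}(y_1,\dots,y_i)$**
> 1. If $i=m$, return $y_1\parallel\dots\parallel y_m$ when its last $a$ tokens score at least $j^3$, and fail otherwise.
> 2. Repeat up to $N_{i+1}$ times: draw $y_{i+1}\leftarrow U_{k_{i+1},h_{i+1}}$ and call $\mathsf{Search}(y_1,\dots,y_{i+1})$. Return the first successful result.
> 3. If no call succeeded, fail.

The sampler $V_{k,j}$ picks a uniformly random level-$j$ plan and runs it if it is valid. If the plan returns at least $k$ tokens, $V_{k,j}$ outputs the first $k$. In all other cases it outputs a fixed string in $\Sigma^k$.

The sampler $U_{k,j}$ picks $k'\in\{0,\dots,k-1\}$ uniformly and concatenates independent samples of $U_{k',j}$ and $V_{k-k',j}$. Here $U_{0,j}$ outputs the empty string.

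Write $U_j(y)$ and $V_j(y)$ for the probabilities that $U_{|y|,j}$ and $V_{|y|,j}$ output $y$. For nonempty $z$ with $|y|+|z|\le n$, the definition gives

$$U_j(y\parallel z)\ \ge\ U_j(y)\,V_j(z)/n.\tag{2}$$

### 4.3 Formal Guarantees of the Forger

**Lemma 4.3 (Good keys).** *There is a constant $c_2$ such that, with probability at least $1-1/n$ over $\mathsf{pk}$, every valid plan of every level $j$ succeeds with probability at most $n^{c_2j}W/B_j$, where $W$ is its cost.*

*Proof.* We first show by induction that a valid level-$j$ plan runs in time at most $n^{c_1j}W$, for a constant $c_1$. Let $\tau=n^{O(1)}$ bound the time for a detector call, a uniform draw, and the associated bookkeeping. A call to $U_{k,h}$ with $h<j$ runs at most $n$ plans, each of cost at most $B_h$. It thus takes time at most $n(n^{c_1(j-1)}B_h+\tau)$. The plan makes at most $N_1\cdots N_i$ draws for piece $i$. Its total time is therefore at most $W(n^{1+c_1(j-1)}+(n+1)\tau)$, which is at most $n^{c_1j}W$ for a large enough $c_1$.

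A plan that outputs its tested suffix is a key-only adversary. Averaged over $\mathsf{pk}$, it succeeds with probability at most $n^{c_1j}W/B_j$. Put $c_2=c_1+8$. By Markov's inequality and a union bound, the conclusion fails with probability at most $\sum_{j\ge1}n^{6j}n^{-8j}\le1/n$. ∎

Fix a key satisfying Lemma 4.3. Put $K=c_2+10$, and call a level $j$ *high* if $j>K\log n$.

**Lemma 4.4 (Localization).** *Let $j$ be high and $m\le j$. Let $x_1,\dots,x_m$ be nonempty strings over $\Sigma$ of total length at most $n$. Let $h_1,\dots,h_m<j$ be levels with $u_i:=U_{h_i}(x_i)>0$. Suppose a nonempty suffix of $x_1\parallel\dots\parallel x_m$ scores at least $j^3$. Then there is an index $q$ such that $x_q$ overlaps this suffix and*

$$V_j(x_1\parallel\dots\parallel x_q)\ \ge\ n^{-(K-1)j}\cdot\frac{B_j}{B_{h_q}}\cdot u_1\cdots u_q.$$

*Proof.* We build a plan with the given lengths, levels, and suffix.

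*Step 1: choose the branching numbers.* Let $x_f$ be the first piece that overlaps the suffix. Set $N_i=1$ for $i<f$. For $i=m,m-1,\dots,f$, let $\theta_i$ be the probability that one iteration of the loop in $\mathsf{Search}(x_1,\dots,x_{i-1})$ succeeds. Among the branching numbers, $\theta_i$ depends only on $N_{i+1},\dots,N_m$. Let $N_i$ be the largest power of two with $N_i\theta_i\le1$, ignoring the budget for now.

We claim that $\mathsf{Search}(x_1,\dots,x_i)$ succeeds with probability at least $1/3$ for every $i\ge f-1$. For $i=m$ it always succeeds. If the claim holds for some $i\ge f$, then $\theta_i\ge u_i/3>0$, so $N_i$ is well defined and $N_i\theta_i>1/2$. The success probability for $i-1$ is then

$$1-(1-\theta_i)^{N_i}\ge1-e^{-1/2}>1/3.$$

The first $f-1$ pieces affect neither the test nor the later draws. Hence the whole search also succeeds with probability at least $1/3$.

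*Step 2: meet the budget.* While $W>B_j$, halve the leftmost branching number that exceeds one. Each halving reduces $W$ by a factor of at most two. The process ends with a valid plan, because the cost with all $N_i=1$ is at most $jB_{j-1}\le B_j$.

Let $f'\ge f$ be the last index that was halved, or $f'=f$ if there was none. Now $N_i=1$ for $i<f'$, and $N_i$ is unchanged for $i>f'$. Consequently, for $i\ge f'$, the probability $\theta_i$ is unchanged and $N_i\theta_i\le1$.

If a halving occurred, then $W>B_j/2$. If none occurred, the plan succeeds with probability at least $1/3$, and Lemma 4.3 applies. In both cases,

$$W\ge n^{-c_2j}B_j/3.$$

*Step 3: find the expensive depth.* Since $j$ is high, the terms of $W$ with $i<f'$ sum to at most

$$jB_{j-1}\le j2^{-j^2}B_j\le jn^{-Kj}B_j\le W/2.$$

Therefore some $q\ge f'$ satisfies

$$N_1\cdots N_q\,B_{h_q}\ \ge\ \frac{W}{2j}\ \ge\ \frac{n^{-c_2j}B_j}{6j}.\tag{3}$$

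As $q\ge f$, the piece $x_q$ overlaps the suffix.

*Step 4: convert work into probability.* For $i\le q$, let $\pi_i$ be the probability that $\mathsf{Search}(x_1,\dots,x_i)$ returns a text starting with $x_1\parallel\dots\parallel x_q$. The branching numbers after $q$ are unchanged, so $\pi_q\ge1/3$. For $f'\le i\le q$, summing over the number of failed iterations gives

$$\pi_{i-1}\ \ge\ \sum_{t=0}^{N_i-1}(1-\theta_i)^t\,u_i\pi_i\ \ge\ N_iu_i\pi_i/3.$$

The last step uses $\theta_i\le1/N_i$, which implies $(1-\theta_i)^t\ge1/e$ for $t<N_i$. For $i<f'$ the same bound holds because $N_i=1$. Thus

$$\pi_0\ge3^{-j-1}\,N_1\cdots N_q\,u_1\cdots u_q.$$

The sampler $V_{k,j}$ picks this plan with probability at least $n^{-6j}$. The lemma follows from (3) and $6j\cdot3^{j+1}\le n^{3j}$. ∎

*Proof of Theorem 4.1.* Define $\varphi(j)=j^3-Kj^2\log n$. Then $\varphi(0)=0$, and $\varphi$ is positive and increasing on high levels. For $h<j$ we have $j^2-h^2\ge j$, and hence

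$$n^{-Kj}B_j/B_h\ \ge\ 2^{\varphi(j)-\varphi(h)}.\tag{4}$$

Fix $x\in\Sigma^n$ and scan it from left to right. At stage $b$, each position $i\le b$ has a level $h(i)$ that is zero or high. Levels never decrease. The set $[b]$ is partitioned into intervals called *segments*, and the level $h(S)$ of a segment is the level of its last position. Write $\Phi(S)=\sum_{i\in S}\varphi(h(i))$. We maintain three invariants.

1. Segment levels strictly decrease from left to right. No position has a larger level than its segment.
2. Every segment $S$ satisfies $U_{h(S)}(x_S)\ge2^{\Phi(S)-\alpha|S|}$.
3. Every initial part $S'$ of a segment, including the whole segment, satisfies $\Phi(S')\le\alpha|S'|$.

*Adding a position.* Stage $b$ begins by setting $h(b)=0$. If the last segment has level zero, append $b$ to it. Otherwise start a new segment. The invariants are preserved because the level-zero sampler is uniform.

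*Processing an excerpt.* Next, consider in any order the intervals $I$ that end at $b$. Let $s$ be the score of $x_I$, and let $j=\lfloor s^{1/3}\rfloor$. If $j$ is not high, or if $I$ already contains a position of level at least $j$, do nothing.

Otherwise, let $S_1,\dots,S_m$ be all the segments of level less than $j$. By Invariant 1, they are the last $m$ segments and $m\le j$. Every segment that meets $I$ ends inside $I$, so it is among them. Thus $x_I$ is a suffix of $x_{S_1}\parallel\dots\parallel x_{S_m}$. By Invariant 2, Lemma 4.4 applies with $h_i=h(S_i)$. It gives an index $q$ such that $S_q$ meets $I$, and therefore ends inside $I$.

Raise the level of the last position of $S_q$ to $j$. Let $S_0$ be the segment just before $S_1$ if there is one and its level is exactly $j$. Otherwise let $S_0$ be empty. Merge $S_0,S_1,\dots,S_q$ into a single segment $S$.

Invariant 1 holds by construction. By (2), Lemma 4.4, the old Invariant 2, and (4),

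$$U_j(x_S)\ \ge\ n^{-Kj}\frac{B_j}{B_{h_q}}\;U_j(x_{S_0})\prod_{i=1}^qU_{h_i}(x_{S_i})\ \ge\ 2^{\varphi(j)-\varphi(h_q)}\cdot2^{\Phi_{\rm old}(S)-\alpha|S|}\ =\ 2^{\Phi_{\rm new}(S)-\alpha|S|}.$$

This is Invariant 2. The left side is a probability, so $\Phi_{\rm new}(S)\le\alpha|S|$. A proper initial part of $S$ avoids the raised position and is a disjoint union of initial parts of old segments. So Invariant 3 holds as well.

*The weights.* After stage $n$, put $\omega_i=\varphi(h(i))$. Summing Invariant 3 over the segments gives (a).

For (b), let $x_I$ have score $s$ and let $j=\lfloor s^{1/3}\rfloor$. If $j$ is high, then $I$ contains a position of level at least $j$. If it is not, then $\varphi(j)\le0$. In either case, since $s\le j^3+6j^2$,

$$\max_{i\in I}\omega_i\ \ge\ \varphi(j)\ \ge\ s-(K+6)\,s^{2/3}\log n.\qquad∎$$

### 4.4 The Optimal Rates

*Proof of Theorem 4.2.* Use the uniform model on $\Sigma$. By distortion-freeness, the response lies in $\Sigma^n$ except with negligible probability. So a scheme of rate $c$ yields a text $x$ that has both the promised scores and the weights of Theorem 4.1.

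We may assume $c\ge1/\log n$, since otherwise both bounds hold. The relevant scores are then at least $\alpha\lambda/\log n$, which grows faster than $\log^3n$. The error term in (b) is therefore $o(s)$.

*Prefixes.* Suppose $c$ exceeds $1/4$ by a fixed amount for infinitely many $\lambda$. Then there is a constant $\Gamma<4$ such that, for those $\lambda$ that are large enough,

$$\max_{i\le k}\omega_i\ge\alpha(k+1)/\Gamma\qquad(\lambda\le k\le n).\tag{5}$$

Let $i_1$ maximize the weight on $[\lambda]$. Let $i_{t+1}$ be the first position after $i_t$ with a larger weight, and let $i_J$ be the last position of this sequence. Put $Y_t=\omega_{i_1}+\dots+\omega_{i_t}$ and $Y_0=0$. For $1\le t<J$, applying (a), and then (5) with $k=i_{t+1}-1\ge\lambda$, gives

$$Y_{t+1}\ \le\ \alpha\,i_{t+1}\ \le\ \Gamma\,\omega_{i_t}\ =\ \Gamma(Y_t-Y_{t-1}).$$

The ratios $z_t=Y_{t+1}/Y_t$ are at least one. They satisfy $z_1\le\Gamma$ and

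$$z_t\le\Gamma(1-1/z_{t-1})\le(\Gamma/4)\,z_{t-1}.$$

They decrease geometrically, so $J$ is bounded by a constant. But then $\alpha n/\Gamma\le Y_J\le4^JY_1\le4^J\alpha\lambda$, which contradicts $n/\lambda\to\infty$.

*Excerpts.* Every interval of length $k\ge\lambda$ contains a weight of at least $c'\alpha(k+1)$, where $c'=(1-o(1))c$. We show by induction that every interval of length $k\ge0$ has total weight at least

$$F(k)=c'\alpha(k+1)\log\frac{k+1}{\lambda}.$$

For $k<\lambda$ we have $F(k)\le0$. For $k\ge\lambda$, remove a heaviest position. This leaves two intervals whose lengths satisfy $(k_1+1)+(k_2+1)=k+1$. By the convexity of $y\log y$, the total weight is at least

$$c'\alpha(k+1)+F(k_1)+F(k_2)\ \ge\ c'\alpha(k+1)\Big(1+\log\frac{k+1}{2\lambda}\Big)\ =\ F(k).$$

By (a), $F(n)\le\alpha n$. Hence $c'\le1/\log(n/\lambda)$. ∎

The logarithmic loss remains even if the scheme is allowed to fail on most excerpts.

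**Corollary 4.5.** *Fix $\delta>0$, and consider a key-only sound, distortion-free scheme for the uniform model on $\Sigma$. Suppose that for each interval of length $k\ge\lambda$, the corresponding excerpt scores at least $c\alpha k$ with probability at least $\delta$. Then $c\le16/(\delta\log(n/\lambda))$.*

*Proof.* As before, assume $c\ge1/\log n$. Give the response the weights of Theorem 4.1, or zero weights on the event of probability $o(1)$ where the theorem does not apply.

Let $k\le n$ range over $\lambda,2\lambda,4\lambda,\dots$. There are at least $n/(2k)$ disjoint intervals of length $k$. Each contains a weight of at least $c\alpha k/2$ with probability at least $\delta/2$. By a geometric sum,

$$\omega_i\ge\sum_k\frac{c\alpha k}{4}\,\mathbf 1[\omega_i\ge c\alpha k/2].$$

Summing over $i$ and taking expectations gives $\alpha n\ge(c\alpha\delta n/16)\log(n/\lambda)$. ∎

## 5 Related Work

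### 5.1 Watermarking Schemes

The closest work is that of Fairoze et al. (2023). Our signature gadget, the seeded hash, the use of error correction, and the overlap condition in Definition 2.5 come from their paper.

Christ and Gunn (2024) also obtain public attribution from signatures. Lin et al. (2026) make unforgeability compatible with substitutions. These schemes return a verdict at one security level. To our knowledge, earlier work gives neither a graded unforgeability guarantee for all excerpt lengths nor a limit on such guarantees.

Fu et al. (2026) aggregate public statistical evidence against a signed registry, and exclude detector-aware optimization from their guarantee. Milis et al. (2026) show experimentally that publishing scores enables forgery against existing statistical watermarks. Theorem 4.2 shows how much a redesigned score could resist such attacks.

### 5.2 Partial Verification and Scheduling

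Extending a partly verified secret one symbol at a time is a folklore attack. Mitchell (2003) and Reyhanitabar et al. (2016) study the dangers of accepting authentication tags of several lengths under one key. Progressive verification (Fischlin, 2003) and flexible signatures (Le et al., 2019) let confidence grow with the verifier's effort. There the whole tag is available, whereas our detector has only part of the data.

Doubling, and the optimality of its factor four, are classical in the scheduling of contract algorithms (Russell and Zilberstein, 1991; Zilberstein et al., 2003). The recurrence at the end of our prefix bound is the one from that problem. What is new is the reduction from an arbitrary detector to such a schedule.

The scan in Theorem 4.1 is modeled on the stack construction of Cartesian trees (Gabow et al., 1984). Choosing plans at random is in the spirit of universal search (Levin, 1973). Priority encoding transmission (Albanese et al., 1996) has a related trade-off between scales, which arises there because the receiver must recover information.

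### 5.3 Linguistic Steganography

Planting bits by resampling goes back at least to Hopper et al. (2002), and Dedić et al. (2009) study its cost. Bahri and Wieting (2024) obtain distortion-free watermarks by selecting among several samples. Algorithm 3 is a simple variant of these methods.

## 6 Conclusion

Public evidence of a watermark can grow with the length of a text, but more slowly than secret evidence. The loss is a factor of four for prefixes and $\log_2(n/\lambda)$ for excerpts. Separate signatures of optimal length attain both rates, and no other design does asymptotically better.

**Limitations and future work.** The results are asymptotic, and we have not implemented the protocols. The error term in Theorem 4.1 is too large for short practical texts, and the sampling cost grows quickly as $\varepsilon$ shrinks. Attaining the exact constants requires $\rho=1$, which we obtain only from strong assumptions. The protocols tolerate cropping but not scattered edits. Theorem 4.2 also applies to edit-robust schemes, and it is open whether they can attain the same order of growth.

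## A Additional Preliminary: Signatures of Rate One

We combine the short signatures of Sahai and Waters (2014) with the two-branch technique of Katz and Wang (2003) and Waters and Wu (2024). We claim no novelty for the method, and include it to establish the exact bound we need. Let messages have $\nu=O(L)$ bits. We assume the following primitives.

1. **An optimally hard one-way function.** There is an efficiently sampleable and computable function $f$ on $L$-bit inputs that is injective except with probability $2^{-L}$. Given $f$ and $f(z)$ for uniform $z$, a time-$T$ algorithm finds $z$ with probability at most $T2^{-(1-o(1))L}$.
2. **Indistinguishability obfuscation.** Obfuscations of equivalent circuits of equal size are indistinguishable. Obfuscation preserves functionality.
3. **Puncturable pseudorandom functions.** A key punctured at $m$ evaluates the function everywhere else, while the value at $m$ remains pseudorandom.

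We take the last two to be subexponentially secure. After scaling their parameters polynomially, time-$2^{2L}$ distinguishers have advantage at most $\eta=2^{-\nu-2L}$.

**Lemma A.1.** *These primitives imply Assumption 2.2 with $\rho=1$.*

*Proof.* The secret key consists of puncturable functions $F_0,F_1$ with $L$-bit outputs and a pseudorandom function $B$ with one-bit output. The signature of $m$ is $(B(m),F_{B(m)}(m))$, which has $L+1$ bits. The public key is an obfuscation of the suitably padded circuit that accepts $(m,b,z)$ if and only if $z=F_b(m)$.

Suppose a forger with time $T\le2^L$ succeeds with probability $\delta$. Call a forgery *off-branch* if $b\ne B(m)$. The public key is independent of $B$, so if $B$ were a random function, a forgery would be off-branch with probability one half. An off-branch forgery therefore occurs with probability at least $\delta/2-O(\eta)$.

Sample two more puncturable functions $G_0,G_1$ and a uniform $z^*\in\{0,1\}^L$. For one message $m$ at a time, in lexicographic order, replace $F_b(m)$ in both the circuit and the signing oracle by

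$$\begin{cases}G_0(m)&\text{if }b=B(m),\\ G_1(m)\oplus z^*&\text{otherwise.}\end{cases}$$

To justify one step, puncture $F_0,F_1,G_0,G_1$ at $m$ and hardwire the two values used at $m$. This does not change the function computed by the circuit. Given the punctured keys, $B$, and $z^*$, the old and new pairs of values are both pseudorandom. We may therefore switch them and undo the puncturing. Each step costs $O(\eta)$, so all $2^\nu$ steps cost $O(2^{-2L})$.

Finally, replace the off-branch test by $f(z\oplus G_1(m))=f(z^*)$, which is equivalent when $f$ is injective. Signing now uses only $B$ and $G_0$, so the experiment can be simulated from $f$ and $f(z^*)$. An off-branch forgery reveals $z^*$. Hence

$$\delta/2-O(2^{-L})\le\mathsf{poly}(L)\,T\,2^{-(1-o(1))L},$$

which is the required bound. ∎

## B Extra Discussion: Secret Detection

For comparison, we recall why a secret detector attains rate close to one. Use the parameters of Section 3.2, with $g$ large enough that $\beta\ge1/\varepsilon$. Keep the labeling function secret, and generate every block after the first $w$ with $\mathsf{Plant}(0^\beta)$.

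For each of the $g$ block alignments of a text, the detector considers the $m$ blocks whose contexts lie inside the text. If these contexts are distinct and at least $(1-\gamma)m$ of the labels are zero, the alignment earns the score

$$\big\lfloor((1-\gamma)\beta-1)\,m-\log g\big\rfloor.$$

The detector returns the best positive score, or zero.

For a text that is independent of the labeling function, an alignment passes with probability at most $2^m2^{-(1-\gamma)\beta m}$. Such a text therefore reaches score $s$ with probability at most $2^{-s}$.

In a watermarked response, the arguments of Lemmas 3.2 and 3.3 show that every excerpt of $k\ge\lambda$ tokens passes, except with negligible probability. It has $m\ge k/g-w-2$, so it scores $(1-O(\varepsilon))\alpha k$. The losses in Theorem 4.2 are thus caused by the forger's access to the detector.
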